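# Sharp Robustness Thresholds for MAP Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how robust a MAP configuration must be before it becomes easy to find. Robustness is with respect to a simultaneous $\epsilon$-contamination of all the local mass functions of a Bayesian network. For Boolean networks without evidence, the answer is exactly $\epsilon=1/3$. From this level on, a greedy pass finds the robust configuration. At every smaller level, no polynomial-time algorithm does so unless NP = RP, even with an in-degree bound that depends only on $\epsilon$. Verifying robustness has a different threshold: it is coNP-complete for $0<\epsilon<\epsilon_2\approx .411$ and polynomial from $\epsilon_2$ on. We determine both thresholds for any bound on the number of states. With evidence, finding the configuration is hard at every level below $1/2$, and no higher level can occur. In that case, unless P = NP, no polynomial-time estimate of the critical perturbation threshold has a smaller worst-case additive error than the constant guess $1/4$. The main tool is a new probabilistically checkable proof whose verifier, given that it reads any deviation from the correct proof, rejects with probability arbitrarily close to one.

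## 1 Introduction

*Global sensitivity analysis* of *maximum a posteriori* (MAP) inference asks whether the most probable configuration of a graphical model survives a simultaneous perturbation of all its parameters. De Bock, de Campos and Antonucci [9] reduced this question to a second best MAP problem. They also introduced the *critical perturbation threshold* $\epsilon^*$, the supremum of the perturbation levels that the configuration survives. Their algorithm is exponential in the treewidth, whether $\epsilon^*$ is large or small. Yet a configuration with a large $\epsilon^*$ stands out from all its competitors, and one might expect it to be easy to find. This paper determines when that is so.

Let us first place the question among earlier work. Chan and Darwiche [8] studied the robustness of MAP to a change in a single parameter, while [9] and its successors, such as [10], use global perturbations to assess the reliability of predictions. In these works robustness is an output of the computation. Bilu and Linial [7] proposed to treat it as a promise on the input. This approach has produced recovery guarantees for Potts models under multiplicative perturbations of the edge weights [14] and a sharp threshold for $k$-center clustering [4]. For sum-of-radii clustering, recovering a stable solution and verifying its stability were recently separated [16]. We know of no corresponding results for contaminated *Bayesian networks* (BNs).

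Secondly, hardness under a robustness promise is related to *strong* probabilistically checkable proofs (PCPs), which reject a string with probability proportional to its distance from a correct proof [11, 13, 15]. The closest result is that of Paradise [15], whose PCPs are strong and also query every position equally often. Given that such a verifier reads a wrong bit, it rejects with some positive constant probability. To reach the thresholds below, we need this probability to be arbitrarily close to one, and we construct PCPs that achieve this.

A small network shows where the value $1/3$ comes from.

**Example 1.** *Let $X$ be a Boolean root with $P(X=0)=.45$ and with $L$ Boolean children. If $X=0$, the children are surely $0$. If $X=1$, they are uniform. The greedy choice is $X=1$, but the MAP configuration is all zeros. Contaminate every local mass function at level $\epsilon$, and put $\delta=\epsilon/(1-\epsilon)$. The largest possible ratio between the probability of a configuration with $X=1$ and that of the all-zero configuration is*
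$$\frac{.55+\delta}{.45}\Big(\frac12+\delta\Big)^L .$$
*For $\epsilon=1/4$ and $L=4$ this is about $.95$, so the MAP configuration is robust although the greedy choice is wrong. The same happens for every $\epsilon<1/3$ if $L$ is large enough. For $\epsilon\ge 1/3$ we have $1/2+\delta\ge1$, and no number of children can overturn the greedy choice.*

We show that below $1/3$ this mechanism can hide the solution of an NP-hard problem. Section 2 recalls the robustness criterion. Section 3 gives the two thresholds for BNs without evidence. Section 4 covers evidence, *Markov random fields* (MRFs) and the estimation of $\epsilon^*$. Section 5 states the PCP, and Section 6 concludes. All proofs are in the supplementary material that follows.

## 2 Robust MAP Instantiations

Consider a BN over $X_1,\dots,X_n$, listed in topological order, with rational tables given explicitly. Every variable has at least $2$ and at most $q$ states, where $q$ is fixed. We write $\mathbf x_{\pi(i)}$ for the values that an instantiation $\mathbf x$ assigns to the parents of $X_i$. A BN has *two layers* if every arc goes from a root to a leaf.

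Fix a rational $\epsilon\in(0,1)$. As in [9], each row $P(\cdot\mid\mathbf x_{\pi(i)})$ of each table may be replaced, independently of the other rows, by $(1-\epsilon)P(\cdot\mid \mathbf x_{\pi(i)})+\epsilon P^*(\cdot)$, where $P^*$ is any mass function. An instantiation $\tilde{\mathbf x}$ is *$\epsilon$-robust* if it is the unique MAP instantiation of every resulting network. If there is evidence, only the instantiations consistent with it compete, and the tables of the observed variables are contaminated too. We let $\epsilon^*$ be the supremum of the levels at which a robust instantiation exists, with $\epsilon^*=0$ if there is none.

Throughout, we put
$$\delta:=\frac{\epsilon}{1-\epsilon},\qquad g:=\delta+\frac1q .$$
For $\tilde{\mathbf x}$ with $P(\tilde{\mathbf x})>0$, define
$$R(\mathbf x):=\prod_{i:\ (x_i,\mathbf x_{\pi(i)})\ne(\tilde x_i,\tilde{\mathbf x}_{\pi(i)})}\frac{P(x_i\mid \mathbf x_{\pi(i)})+\delta}{P(\tilde x_i\mid\tilde{\mathbf x}_{\pi(i)})}. \tag{1}$$
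This is the largest value of $P'(\mathbf x)/P'(\tilde{\mathbf x})$ over the contaminated networks $P'$. Indeed, in each table where the two instantiations use different entries, the contaminating mass can be put on the entry of $\mathbf x$ and kept off that of $\tilde{\mathbf x}$. Hence, as shown in [9, Theorem 2 and Section 4.2],
$$\tilde{\mathbf x}\text{ is $\epsilon$-robust}\iff P(\tilde{\mathbf x})>0\ \text{ and }\ R(\mathbf x)<1\text{ for every competitor }\mathbf x\neq\tilde{\mathbf x}. \tag{2}$$

## 3 Two Thresholds for Bayesian Networks

In this section there is no evidence.

### 3.1 Finding a Robust Instantiation

The *greedy pass* visits the variables in order and gives each a most probable state, given the states already chosen for its parents. Let
$$\epsilon_1(q):=\frac{q-1}{2q-1},$$
so that $\epsilon\ge\epsilon_1(q)$ if and only if $g\ge1$.

**Theorem 1.** *Fix $q\ge2$ and a rational $\epsilon\in(0,1)$, and consider BNs without evidence whose variables have at most $q$ states.*

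*(a) If $\epsilon\ge\epsilon_1(q)$ and the network has an $\epsilon$-robust instantiation, then the greedy pass returns it.*

*(b) If $\epsilon<\epsilon_1(q)$, there is a constant $k$ with the following property. Unless NP = RP, no randomized polynomial-time algorithm finds the MAP instantiation of every two-layer network that has in-degree at most $k$ and an $\epsilon$-robust instantiation.*

Thus, under this complexity assumption, no efficient algorithm can guarantee recovery at any level at which the greedy pass does not.

### 3.2 Verifying Robustness

Theorem 1 takes robustness as a promise. The task studied in [9] is to check it. Let $\delta_2$ be the positive solution of
$$\delta\,(\delta+1/q)^2=1,$$
and put $\epsilon_2(q):=\delta_2/(1+\delta_2)$. The left-hand side is increasing in $\delta$, is less than $1$ at $\delta=1-1/q$, and exceeds $1$ at $\delta=1$. Hence $\epsilon_1(q)<\epsilon_2(q)<1/2$.

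**Theorem 2.** *Fix $q\ge2$ and a rational $\epsilon\in(0,1)$. Consider the problem of deciding whether a given instantiation of a BN without evidence, with at most $q$ states per variable, is $\epsilon$-robust.*

*(a) If $\epsilon\ge\epsilon_2(q)$, the problem is in P.*

*(b) If $\epsilon<\epsilon_2(q)$, it is coNP-complete. This holds even for two-layer networks with in-degree at most $6$ and out-degree at most $2$, in which the given instantiation is the unique MAP instantiation and is returned by the greedy pass.*

For Boolean networks, the two theorems give three regimes.

| Level | Finding a robust instantiation | Verifying robustness |
|---|---|---|
| $0<\epsilon<1/3$ | intractable unless NP = RP | coNP-complete |
| $1/3\le\epsilon<\epsilon_2(2)\approx.411$ | greedy pass | coNP-complete |
| $\epsilon\ge\epsilon_2(2)$ | greedy pass | polynomial |

The algorithm of [9] costs about as much as worst-case MAP inference on the same graph. The middle row shows that checking robustness can nevertheless be much harder than finding the configuration that is being checked.

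## 4 Evidence, MRFs and the Critical Perturbation Threshold

The greedy pass works because every row of a table has an entry of at least $1/q$. This no longer helps when the variable is observed, and MRFs have no such normalization. For MRFs, we take factors with entries in $[0,1]$ and use the *rectangular* perturbation of [9], in which each entry may change by at most $\epsilon$ while remaining nonnegative.

**Theorem 3.** *Consider either Boolean BNs with evidence and at least one unobserved variable, or Boolean MRFs as above.*

*(a) No instantiation is $\epsilon$-robust for $\epsilon\ge1/2$.*

*(b) For each rational $\epsilon\in(0,1/2)$, unless NP = RP, no randomized polynomial-time algorithm finds the MAP instantiation of every model that has an $\epsilon$-robust one. This holds even if the number of variables per table or factor is bounded by a constant depending on $\epsilon$.*

In these settings, therefore, no level of robustness that can actually occur guarantees tractability. The same construction shows that $\epsilon^*$ is hard to estimate.

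**Theorem 4.** *Let $\epsilon_0:=\epsilon_1(q)$ for BNs without evidence and with at most $q$ states per variable, and let $\epsilon_0:=1/2$ in the two settings of Theorem 3. For each rational $\epsilon\in(0,\epsilon_0)$, it is NP-hard to distinguish $\epsilon^*=0$ from $\epsilon^*\ge\epsilon$, even if a MAP instantiation is part of the input. Consequently, unless P = NP, no polynomial-time algorithm estimates $\epsilon^*$ within a fixed additive error smaller than $\epsilon_0/2$.*

In the settings of Theorem 3 we always have $\epsilon^*\in[0,1/2]$. Ignoring the model and answering $1/4$ is thus optimal in the worst case.

## 5 Constraints That Reject Almost Every Deviation They See

A *test* is a nonempty list of constraints, with repetitions allowed. Let $c$ be an assignment that satisfies all of them, and let $z$ be any assignment. A constraint *sees a deviation* if $z$ and $c$ differ on one of its variables. It *misses* if it sees a deviation and is nevertheless satisfied by $z$. We write $r(z)$ for the fraction of constraints that $z$ violates, and $\mu(z,c)$ for the fraction that miss. The fraction that see a deviation is exactly $r(z)+\mu(z,c)$.

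Suppose that constraints are represented by child nodes, as in Example 1. A violated constraint then contributes $g$ to Eq. (1), whereas a miss can contribute $1+\delta$. Near the threshold, $g$ is only just below $1$, so misses must be far rarer than violations. Repeating a test does not arrange this, because for small deviations it multiplies both probabilities by about the same amount.

**Theorem 5.** *For every $\eta>0$ there are a constant $k$ and a polynomial-time algorithm with the following property. Given a Boolean circuit $C$ with set of accepted inputs $W$, the algorithm outputs a test on Boolean variables. Each constraint involves at most $k$ variables, and each variable occurs in some constraint. There is a map $E$ from $W$ to assignments such that:*

*(i) $E(u)$ satisfies all constraints and, given $C$, each of $u$ and $E(u)$ can be computed from the other in polynomial time;*

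*(ii) if $W\neq\emptyset$, then for every assignment $z$ there is $u\in W$ with $\mu(z,E(u))\le\eta\,r(z)$.*

When $W=\{u\}$, a random constraint rejects $z$ with probability at least $1/(1+\eta)$, conditional on seeing a deviation from $E(u)$. This holds for every $z\ne E(u)$, from a single flipped bit to an unrelated string. Unlike [15], we do not require all variables to be queried equally often.

The construction uses the classical ingredients of the PCP theorem: low-degree extensions and curves [1, 2], the long code [6], and composition by encoding labels [12]. What is new is that each ingredient can be arranged to satisfy the inequality in (ii), and that composition loses only an absolute constant factor in $\eta$.

## 6 Conclusions

For contaminated BNs without evidence, and under the stated complexity assumptions, robustness makes MAP inference tractable exactly from $\epsilon_1(q)$ on, and can be verified efficiently exactly from $\epsilon_2(q)$ on. With evidence, and for MRFs, no attainable level suffices. These are worst-case statements, and our in-degree bound in Theorem 1(b) grows as $\epsilon$ approaches $\epsilon_1(q)$. We leave open the recovery threshold for a fixed in-degree, and the best additive approximation of $\epsilon^*$ without evidence.

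---

# Supplementary Material

Sections A and C use Theorem 5, which is proved independently in Section D.

## A Proof of Theorem 1

**Lemma 1.** *Suppose that there is no evidence, $g\ge1$ and $P(\tilde{\mathbf x})>0$. If $X_i$ has $c$ children and $x_i\ne\tilde x_i$, then some $\mathbf x\ne\tilde{\mathbf x}$ satisfies*
$$R(\mathbf x)\ge\frac{P(x_i\mid\tilde{\mathbf x}_{\pi(i)})+\delta}{P(\tilde x_i\mid\tilde{\mathbf x}_{\pi(i)})}\,g^{c}.$$

*Proof.* Keep $\tilde x_1,\dots,\tilde x_{i-1}$, assign $x_i$, and visit the later variables in order. If the parents of a variable have their values in $\tilde{\mathbf x}$, keep its value, so that it contributes no factor to Eq. (1). Otherwise, give it a most probable state. This state has probability at least $1/q$, so the variable contributes at least $g\ge1$. Every child of $X_i$ is of the second kind. $\square$

*Proof of Theorem 1(a).* Let $\tilde{\mathbf x}$ be $\epsilon$-robust. If some $\tilde x_i$ were not the unique most probable state given $\tilde{\mathbf x}_{\pi(i)}$, Lemma 1 would give a competitor with $R>1$, contradicting Eq. (2). By induction on $i$, the greedy pass returns $\tilde{\mathbf x}$. $\square$

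*Proof of Theorem 1(b).* Here $g<1$, and hence $\delta<1$. Choose $\eta\in(0,1)$ with $g(1+\delta)^\eta<1$, and let $k$ be given by Theorem 5. Choose an integer $L$ with
$$9^k\big(g(1+\delta)^\eta\big)^L<1. \tag{3}$$

Given a circuit, construct its test. Make each variable of the test a uniform Boolean root. For each constraint, add $L$ leaves with $q$ states, whose parents are the variables of that constraint. A leaf is surely $0$ if its constraint is satisfied, and is uniform otherwise.

Suppose that $W=\{u\}$. Let $\tilde{\mathbf x}$ assign $E(u)$ to the roots and $0$ to the leaves. Consider $\mathbf x\ne\tilde{\mathbf x}$, with root assignment $z$. The factors in Eq. (1) are as follows:

- A changed root contributes $1+2\delta\le3$.
- A leaf whose constraint is violated contributes $g$.
- A leaf whose constraint misses contributes at most $1+\delta$.
- Any other leaf contributes $\delta$ if it is changed, and no factor otherwise.

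If $z=E(u)$, some leaf is changed, so $R(\mathbf x)\le\delta<1$.

Otherwise, let $V$ be the number of violated constraints and $M$ the number that miss. Theorem 5 gives $M\le\eta V$. Every changed root occurs in one of these $V+M$ constraints. Hence $V\ge1$, and at most $k(V+M)\le2kV$ roots are changed. By Eq. (3),
$$R(\mathbf x)\le3^{2kV}g^{LV}(1+\delta)^{L\eta V}<1 .$$
So $\tilde{\mathbf x}$ is $\epsilon$-robust, and $u$ can be computed from it.

Valiant and Vazirani [18] showed that NP = RP if a randomized polynomial-time algorithm finds the accepted input of every circuit that has exactly one. This completes the proof. $\square$

## B Proof of Theorem 2

*Proof of (a).* Here $\delta g^2\ge1$, which implies $g\ge1$. Answer no if $P(\tilde{\mathbf x})=0$. If some variable has at least two children, Lemma 1 gives a competitor with $R\ge\delta g^2\ge1$, and the answer is again no.

Otherwise every out-degree is at most one. An undirected cycle in an acyclic digraph contains a vertex with two outgoing arcs, so the network is a polytree. The function $R$ is a product of one factor per table, and its factor graph is a forest. We can therefore maximize $R$ over $\mathbf x\ne\tilde{\mathbf x}$ in polynomial time, as in [9]: run max-product once for each $i$, with the value $\tilde x_i$ forbidden. $\square$

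*Proof of (b).* Membership in coNP follows from Eq. (2). For hardness we use a routing problem with forbidden transitions, of the kind studied by Szeider [17]. We include the short reduction in the form that we need.

Consider a loopless multigraph in which each vertex has a list of *allowed* pairs of incident edges. Call a nonempty edge set $S$ *compatible* if, at every vertex that it touches, its incident edges are exactly one allowed pair.

*Deciding whether a compatible set exists is NP-hard for maximum degree $6$.* Given a 3-CNF formula, create one stage for each variable and each clause. Arrange the stages in a cycle, with a hub vertex between consecutive stages. Each stage has several edge-disjoint routes from its initial hub to its final hub. Create also one crossing vertex for each occurrence of a literal.

- A clause stage has one route for each of its literal occurrences, passing through the crossing vertex of that occurrence.
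- A variable stage has one route for each truth value, passing through the crossing vertices of all the occurrences that this value makes false.

At a crossing vertex, allow the two edges of the same route. At a hub, allow any pair formed by the last edge of an incoming route and the first edge of an outgoing route. Hubs have degree at most $6$, and crossing vertices have degree $4$.

A compatible set that contains an edge contains its whole route, and then a route of the next stage. The compatible sets are therefore exactly the choices of one route per stage in which no crossing vertex is used twice. Such a choice is a truth assignment together with a true literal in every clause. This proves the claim.

*The network.* We have $\delta g^2<1$, so $\delta<1$ and $g^2<1/\delta$. We also have $g^2<1+\delta$. Indeed, if $\delta(1+\delta)\ge1$, then $g^2<1/\delta\le1+\delta$. Otherwise $\delta<2/3$, and $g^2\le\delta^2+\delta+1/4<1+\delta$. We can thus fix a rational $\kappa$ with
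$$\max\{1,g\}<\kappa,\qquad \kappa^2<\min\{1/\delta,\,1+\delta\}.$$

Make each edge a Boolean root that equals $1$ with probability
$$a:=\frac{\kappa^{-2}-\delta}{1+\kappa^{-2}}\in(0,1/2),$$
so that $(a+\delta)/(1-a)=\kappa^{-2}$. Make each vertex a leaf with $q$ states, whose parents are its incident edges. Its table is as follows:

- If all its parents are $0$, the leaf is surely $0$.
- If the parents equal to $1$ are exactly an allowed pair, state $0$ has probability $\kappa^2-\delta\in(1/q,1)$, and the other states share the rest equally.
- Otherwise, the leaf is uniform.

The in-degree is at most $6$ and the out-degree at most $2$. The all-zero instantiation $\tilde{\mathbf x}$ uses a largest entry of every table. It is the unique MAP instantiation and the output of the greedy pass.

Let $S$ be the set of roots equal to $1$ in a competitor $\mathbf x$. If $S=\emptyset$, then $R(\mathbf x)\le\delta<1$. Otherwise, split the factor $\kappa^{-2}$ of each edge of $S$ equally between its endpoints. Maximizing over the leaves gives
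$$\max R(\mathbf x)=\prod_{v\text{ touched by }S}w_v\,\kappa^{-\deg_S(v)},$$
where $w_v=\kappa^2$ if $S$ forms an allowed pair at $v$, and $w_v=g<\kappa$ otherwise. Each factor equals $1$ in the first case and is less than $1$ in the second. So $\tilde{\mathbf x}$ is $\epsilon$-robust if and only if no compatible set exists. $\square$

## C Proofs of Theorems 3 and 4

For the MRFs under consideration, the criterion of [9, Section 4.1] is as follows. Every factor $\phi$ must satisfy $\phi(\tilde{\mathbf x})>\epsilon$. Moreover, Eq. (2) must hold with $R(\mathbf x)$ defined as the product of $(\phi(\mathbf x)+\epsilon)/(\phi(\tilde{\mathbf x})-\epsilon)$ over the factors on whose variables $\mathbf x$ and $\tilde{\mathbf x}$ differ.

*Proof of Theorem 3.* In both settings, every factor of $R$ is at least $\delta$. If $\epsilon\ge1/2$, then $\delta\ge1$, so every competitor has $R\ge1$. This proves (a).

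For (b), we have $\delta<1$. Choose $\eta\in(0,1)$ with $\delta(1+2\delta)^\eta<1$, and apply Theorem 5 to a circuit with $W=\{u\}$. Define $V$ and $M$ as in Section A.

For BNs, use the roots of Section A and $L$ Boolean leaves per constraint. A leaf is surely $0$ if its constraint is satisfied and surely $1$ otherwise. Observe all leaves in state $0$. A leaf contributes $\delta$ if its constraint is violated, and $1+\delta$ if it misses. Every $z\ne E(u)$ therefore has
$$R\le\big(9^k(\delta(1+\delta)^\eta)^L\big)^V,\qquad V\ge1,$$
which is less than $1$ for a large enough constant $L$.

For MRFs, take the indicator of each constraint as a factor. A violation contributes $\epsilon/(1-\epsilon)=\delta$, and a miss contributes $(1+\epsilon)/(1-\epsilon)=1+2\delta$. Hence $R\le(\delta(1+2\delta)^\eta)^V<1$.

In both cases $E(u)$ is $\epsilon$-robust, and we conclude by [18]. $\square$

*Proof of Theorem 4.* Given a circuit $C$, let $C'$ have one extra input bit. Let it accept the all-zero input and the inputs $(1,u)$ with $C(u)=1$, and nothing else. Apply to $C'$ the appropriate construction from Theorem 1 or Theorem 3.

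In each construction, the encodings of the accepted inputs, with any leaves set to $0$, are distinct MAP instantiations. The one that encodes the all-zero input can be computed in polynomial time. If $C$ is unsatisfiable, this instantiation is $\epsilon$-robust, so $\epsilon^*\ge\epsilon$. If $C$ is satisfiable, the MAP instantiation is not unique, so $\epsilon^*=0$.

An estimate with additive error $c<\epsilon_0/2$ distinguishes these two cases when $2c<\epsilon<\epsilon_0$. $\square$

## D Proof of Theorem 5

We may assume that $\eta\le1/2$ is rational. Distances between functions or words are fractions of positions at which they differ. Constants in $O(\cdot)$ may depend on $\eta$. We use two published results.

**Linearity test [3].** A function $z$ from a finite $\mathbb F_2$-vector space to $\mathbb F_2$ is within distance $\Pr_{f,f'}[z(f)+z(f')\ne z(f+f')]$ of a linear function.

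**Low-degree test [5, Theorem 13].** There is an absolute constant $c_0$ such that the following holds for every finite field with $|\mathbb F|\ge c_0d$. Let $f:\mathbb F^m\to\mathbb F$, and let $p_{y,y'}$, for $y,y'\in\mathbb F^m$, be univariate polynomials of degree at most $d$. If
$$\Pr_{y,y',t}[p_{y,y'}(t)\ne f(y+ty')]\le r\le1/16,$$
then $f$ is within distance $2r$ of a polynomial of total degree at most $d$.

### D.1 Schemes and Repetition

An *$\eta$-scheme* takes a circuit of NAND gates, with $n$ inputs and at most $s$ wires, and produces a test and an encoding $E$ of the set $W$ of accepted inputs. We may take $s$ to be larger than any fixed constant. The variables of the test have finite alphabets.

The constraints are indexed by pairs $(i,\omega)\in[n]\times\Omega$, where $|\Omega|$ depends only on $n$, $s$ and $\eta$. Each constraint has a predicate and an *output* bit, both functions of its variables. We require two properties.

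- **Completeness.** For $u\in W$, the assignment $E(u)$ satisfies every constraint $(i,\omega)$ and makes it output $u_i$.
- **Sharpness.** There is a *radius* $\rho>0$ such that, whenever $r(z)\le\rho$, some $u\in W$ satisfies $\mu(z,E(u))\le\eta\,r(z)$.

The radius and the number of variables per constraint must depend only on $\eta$. The scheme is *Boolean* if all alphabets are $\{0,1\}$. Its *cost* is a nondecreasing bound, in terms of $s$, on the time needed to write down the test and to compute $E(u)$.

Suppose that a random constraint is violated with probability $r$ and misses with probability $\mu$. For the conjunction of $t$ independent copies, the corresponding probabilities satisfy
$$r_t=1-(1-r)^t\ge tr(1-r)^{t-1},\qquad \mu_t\le t\mu(1-r)^{t-1}.$$
Consequently, for every $c\ge0$,
$$\mu\le c\,r\ \Longrightarrow\ \mu_t\le c\,r_t. \tag{4}$$

### D.2 A Boolean Scheme of Very High Cost

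**Lemma 2.** *For every $\eta\in(0,1/2]$ there is a Boolean $\eta$-scheme of cost $2^{2^{O(s)}}$.*

*Proof.* There is one variable $z(f)$ for each function $f:W\to\mathbb F_2$, and $E(u)$ assigns $f(u)$ to it. Put $t:=\lceil12/\eta\rceil$ and $\rho:=1/(2t)$.

A constraint with index $i$ draws independent uniform functions $f,f',h,f_1,f_1',\dots,f_t,f_t'$. We draw them on $\{0,1\}^n$ and restrict them to $W$, so that $|\Omega|$ does not depend on $W$. The constraint checks that
$$z(f_j)+z(f_j')=z(f_j+f_j')\quad\text{for all }j\in[t],$$
$$z(1+h)+z(h)=1,\qquad z(ff'+h)+z(h)=z(f)z(f').$$
It outputs $z(e_i+h)+z(h)$, where $e_i(u):=u_i$. Completeness and the cost bound are immediate. The constraint reads $t$ triples and six other positions, and every position is uniformly distributed.

Let $r:=r(z)\le\rho$. By the linearity test, $z$ is at some distance $\theta\le r$ from a linear function $\Lambda(f)=\sum_{u\in U}f(u)$, where $U\subseteq W$.

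If $\Lambda(1)=0$, the check involving $1+h$ fails with probability at least $1-2\theta>r$. So $|U|$ is odd. If $|U|\ge2$, the bilinear form $\Lambda(ff')-\Lambda(f)\Lambda(f')$ is nonzero, as the indicators of two distinct elements of $U$ show. It is then nonzero with probability at least $1/4$. This gives $r\ge1/4-4\theta$, contradicting $\theta\le r\le1/48$. So $U=\{u\}$ and $\Lambda=E(u)$.

Call a position wrong if $z$ and $E(u)$ differ there. The three positions of a triple are pairwise independent. At least two of them are wrong with probability at most $3\theta^2$. Exactly one is wrong with probability at least $3\theta-6\theta^2\ge2\theta$, and in that case the check fails. Since $2t\theta\le1$,
$$r\ge1-(1-2\theta)^t\ge t\theta .$$
A miss requires either a triple with at least two wrong positions, or a wrong position among the other six. Therefore
$$\mu(z,E(u))\le3t\theta^2+6\theta\le(3\theta+6/t)\,r\le\eta r. \qquad\square$$

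### D.3 A Polynomial-Cost Scheme with Short Labels

**Lemma 3.** *For every $\eta\in(0,1/2]$ there is an $\eta$-scheme of cost $s^{O(1)}$ in which every constraint reads four variables. Its alphabets are nonempty sets of binary strings of length $(\log s)^{O(1)}$. Membership in the alphabets, the predicates and the outputs are given by circuits of size $(\log s)^{O(1)}$.*

*Proof.* **Parameters.** Put $h:=\lceil\log_2s\rceil$, and let $\ell$ be minimal with $h^\ell\ge s$. Add dummy gates so that there are exactly $h^\ell$ wires. Identify the wires with $H^\ell$, where $H:=\{0,\dots,h-1\}$. Put
$$m:=3\ell,\qquad d:=3mh,\qquad Q:=mh+6,\qquad D:=d(Q+1).$$
Let $\mathbb F$ be a prime field whose order $p$ lies between $\max\{c_0,1024\}D/\eta^2$ and twice that number. As $\ell\le h$ and $h^\ell\le sh$, we have $p=O(h^4)$ and $p^m=s^{O(1)}$.

**Polynomial identities.** Write points of $\mathbb F^m$ as $x=(a,b,c)$ with $a,b,c\in\mathbb F^\ell$. Let $\chi$ be the polynomial of individual degrees less than $h$ that, on $H^m$, is the indicator of the triples in which wire $c$ is the NAND of wires $a$ and $b$. Define $\chi'$ in the same way for the triples $(a,a,a)$. These two sets of triples are disjoint.

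For a polynomial $G$, put
$$I_jG(x):=\sum_{v\in H}L_v(x_j)\,G(x_1,\dots,x_{j-1},v,x_{j+1},\dots,x_m),$$
where the $L_v$ are the Lagrange polynomials of $H$. Then $I_jG=G$ if and only if $G$ has degree less than $h$ in $x_j$. Also, $I_m\cdots I_1G=0$ if and only if $G$ vanishes on $H^m$.

Consider tuples $\mathbf G=(A,G_0,\dots,G_m)$ of polynomials on $\mathbb F^m$ of total degree at most $d$. Abbreviate $A(a,0,0)$ to $A(a)$, and let $o$ be the output wire. We impose the identities
$$\begin{aligned}
&A(a,b,c)=A(a),\qquad A=I_jA\ \ (j\le\ell),\qquad A(o)=1,\\
&G_0(x)=\chi(x)\big(A(c)+A(a)A(b)-1\big)+\chi'(x)\big(A(a)^2-A(a)\big),\\
&G_j=I_jG_{j-1}\ \ (j\le m),\qquad G_m=0 .
\end{aligned}\tag{5}$$

The first line says that $A$ is the unique extension, with individual degrees less than $h$, of an assignment to the wires with output $1$. The other lines determine $G_0,\dots,G_m$ from $A$, and say that this assignment is Boolean and respects all gates. The polynomials so determined have individual degrees at most $3(h-1)$, and hence total degree at most $d$. So the solutions of Eq. (5) are exactly one tuple $\mathbf G_u$ for each $u\in W$.

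Each identity has degree at most $3d$. By the Schwartz–Zippel lemma, any other tuple therefore violates Eq. (5) at a uniform $x$ with probability at least $1-3d/p>1/2$.

To evaluate the identities at $x$, it suffices to know $\mathbf G$ at the following points: $x$ itself; the $mh$ points obtained by replacing one coordinate of $x$ with an element of $H$; and $(a,0,0)$, $(b,0,0)$, $(c,0,0)$ and $(o,0,0)$. Adding the point of the $i$-th input wire gives a list of $Q$ *query points* for $(i,x)$.

**The test.** There are three kinds of variables.

- Each *point* of $\mathbb F^m$ has a label in $\mathbb F^{m+2}$. We denote this labeling by $f$.
- Each pair $(y,y')\in(\mathbb F^m)^2$ indexes a *line* $\gamma(t)=y+ty'$. Its label consists of $m+2$ univariate polynomials of degree at most $d$. Its parameter set is $T:=\mathbb F$.
- Each $(i,x,y,y')$ indexes a *curve*
$$\gamma(t)=\gamma_0(t)+(y+ty')\prod_{j=1}^Q(t-j),$$
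where $\gamma_0$ has degree less than $Q$ and passes through the query points for $(i,x)$ at $t=1,\dots,Q$. Its label consists of $m+2$ univariate polynomials of degree at most $D$. Its parameter set is $T:=\mathbb F\setminus\{1,\dots,Q\}$.

For a uniform line, and also for a uniform curve, the points $\gamma(t)$ with $t\in T$ are uniform and pairwise independent.

A constraint with index $i$ draws a uniform line and a uniform curve with that index. For each of them, it draws a uniform $t\in T$ and makes a *comparison*: the label evaluated at $t$ must equal $f(\gamma(t))$. It also checks that the values of the curve's label at $1,\dots,Q$ satisfy Eq. (5) at $x$. Its output is $1$ if the curve's label gives $A$ the value $1$ at the $i$-th input wire, and $0$ otherwise.

The encoding $E(u)$ labels the points by $\mathbf G_u$, and each line or curve $\gamma$ by $\mathbf G_u\circ\gamma$. Completeness is clear. The size and cost bounds follow from $p^m=s^{O(1)}$, with the values $\chi(x)$, $\chi'(x)$ and $L_v(x_j)$ hard-wired into the predicates.

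**Sharpness.** Let $r:=r(z)\le\rho:=\eta/32$. For each $\varphi\in\mathbb F^{m+2}$, the low-degree test shows that $\varphi\cdot f$ is within distance $2r$ of a polynomial $G_\varphi$ of degree at most $d$. The polynomials $G_{\varphi+\varphi'}$ and $G_\varphi+G_{\varphi'}$ agree on a fraction at least $1-6r>d/p$ of the points, so they are equal. Since $\mathbb F$ is a prime field, it follows that $G_\varphi=\varphi\cdot\mathbf G$ for a single tuple $\mathbf G$. Wherever $f$ and $\mathbf G$ differ, a uniform $\varphi$ distinguishes them with probability at least $1/2$. The distance $\theta$ between $f$ and $\mathbf G$ is therefore at most $4r$.

Call a point wrong if $f$ differs from $\mathbf G$ there. Call a line or curve $\gamma$ wrong if its label is not $\mathbf G\circ\gamma$. Consider either one of the two comparisons, and define:

- $\sigma$, the probability that $\gamma$ is wrong;
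- $\alpha\ge\max\{\sigma,\theta\}$, the probability that $\gamma$ or $\gamma(t)$ is wrong;
- $\mu'$, the probability that one of them is wrong and the comparison succeeds.

Then $\alpha\le r+\mu'$. If only the point is wrong, the comparison fails. If only $\gamma$ is wrong, it succeeds for at most $D$ values of $t$.

It remains to bound the probability that both are wrong. Let $\theta_\gamma$ be the fraction of $t\in T$ for which $\gamma(t)$ is wrong. By pairwise independence, $\theta_\gamma$ has mean $\theta$ and variance at most $\theta/|T|$. By the Cauchy–Schwarz inequality,
$$\Pr[\text{both are wrong}]=\mathbb E\big[\mathbf 1_{\gamma\text{ wrong}}\,\theta_\gamma\big]\le\sigma\theta+\sqrt{\sigma\theta/|T|}.$$
Since $\theta\le\eta/8$ and $|T|\ge p/2\ge512D/\eta^2$, we obtain
$$\mu'\le\Big(\theta+\frac1{\sqrt{|T|}}+\frac D{|T|}\Big)\alpha\le\frac\eta4\,(r+\mu').$$
Thus $\mu'\le\eta r/3$ and $\sigma\le\alpha\le2r$.

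With probability at least $1-3r>1/2$, the curve is not wrong and the constraint is satisfied. In that event, $\mathbf G$ satisfies Eq. (5) at $x$. Hence $\mathbf G=\mathbf G_u$ for some $u\in W$. Adding the bounds for the two comparisons gives $\mu(z,E(u))\le2\eta r/3$. $\square$

### D.4 Composition

**Lemma 4.** *Let $\eta\in(0,1/26]$. If there is a Boolean $\eta$-scheme of cost $\tau(s)$, then there is a Boolean $13\eta$-scheme of cost $\big(s\,\tau((\log s)^{O(1)})\big)^{O(1)}$.*

*Proof.* Call the given scheme *inner* and the $\eta$-scheme of Lemma 3 *outer*. Let their radii be $\rho_{\rm in}$ and $\rho_{\rm out}$.

Fix an injective binary code $\mathrm{Enc}$ for the outer labels, with length $N=(\log s)^{O(1)}$ and distance at least $1/4$. We need encoding, recognition of codewords and inversion to have circuits of size $(\log s)^{O(1)}$. A Reed–Solomon code of rate at most $1/2$, concatenated with the Hadamard code, has these properties.

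**The test.** We apply the inner scheme, on disjoint *blocks* of variables and with a common size bound $(\log s)^{O(1)}$, to the following circuits.

- For each outer variable $v$, a circuit with $N$ inputs that accepts exactly the encodings of the labels of $v$.
- For each outer constraint $e$, reading $v_1,\dots,v_4$, a circuit with $5N$ inputs. It accepts exactly the words
$$(\mathrm{Enc}(\lambda_1),\dots,\mathrm{Enc}(\lambda_4),b^N)$$
in which the $\lambda_a$ are labels that satisfy $e$ and $b$ is the resulting output.

For $u\in W$, the outer encoding of $u$ determines an accepted word for every block. The composed encoding $E(u)$ consists of the inner encodings of these words.

A *round* for $e$ draws a uniform $j\in[N]$ and then nine inner constraints, each uniform subject to its index. It draws one with index $j$ from each block $v_a$, and one with index $(a-1)N+j$ from block $e$ for each $a\in[5]$. The round checks all nine. For each $a\in[4]$, it also checks that the constraint from block $v_a$ and the $a$-th constraint from block $e$ have the same output. The round outputs the output of the fifth constraint from block $e$.

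Put $\rho_1:=\min\{\rho_{\rm in},1/100\}$, and choose $t$ with $(1-\rho_1)^t\le\eta$. A composed constraint with index $i$ draws an outer constraint $e=(i,\omega)$ and performs $t$ independent rounds for this same $e$. It outputs the output of the first round. Completeness, the requirement on $|\Omega|$ and the cost bound follow directly.

**Decoding.** Let $r:=r(z)\le\rho_{\rm out}/2$. For each block $B$ whose inner rejection probability $r_B$ is at most $\rho_{\rm in}$, fix an accepted word $w_B$ given by sharpness. Relative to the inner encoding of $w_B$, the miss probability in $B$ is at most $\eta r_B$, and the probability of seeing a deviation is at most $2r_B$. The words of the variable blocks define an outer labeling $\lambda$. We choose arbitrary labels where no word is defined.

Let $r_e$ be the probability that one round for $e$ rejects, and call $e$ *good* if $r_e\le\rho_1$. For a good $e$, its own block and the blocks of its variables all have $r_B\le r_e$, so their words are defined.

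Fix $a\in[4]$. Suppose that $w_{v_a}$ and the $a$-th segment of $w_e$ differ at $j$. Then the round rejects, or one of the two compared constraints sees a deviation. The constraint from block $v_a$ sees one with probability at most $2r_e$. The constraint from block $e$ is uniform over one fifth of that block's constraints, so it sees one with probability at most $10r_e$. The two codewords thus have distance at most $13r_e<1/4$, and so they coincide.

It follows that $\lambda$ satisfies every good $e$, and that $w_e$ is the word determined by the labels that $\lambda$ gives to its variables.

Let $\beta$ be the fraction of outer constraints that are not good. For each of them, the $t$ rounds reject with probability at least $1-\eta\ge1/2$. Hence $\beta\le2r\le\rho_{\rm out}$. The labeling $\lambda$ violates at most a fraction $\beta$ of the outer constraints. By outer sharpness, there is $u\in W$ such that the outer miss probability of $\lambda$, relative to the outer encoding of $u$, is at most $\eta\beta\le2\eta r$.

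**Counting misses.** We bound $\mu(z,E(u))$ according to the outer constraint $e$ that is drawn.

1. If $e$ is not good, all its rounds accept with probability at most $\eta$. These constraints contribute at most $\eta\beta\le2\eta r$.
2. If $e$ is good and $\lambda$ differs from the outer encoding of $u$ on its variables, then $e$ is an outer miss. These constraints contribute at most $2\eta r$.
3. If $e$ is good and $\lambda$ agrees with that encoding on its variables, the decoded words of its blocks are those used in $E(u)$. A round can then miss only if one of its nine inner constraints misses. This has probability at most $4\eta r_e+5\eta r_e$. By Eq. (4), the $t$ rounds miss with probability at most $9\eta$ times their rejection probability. These constraints contribute at most $9\eta r$.

The total is at most $13\eta r$. $\square$

### D.5 Completion of the Proof

Start from Lemma 2 with parameter $\eta/13^3$, and apply Lemma 4 three times. The successive costs are
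$$s^{O(1)}2^{2^{(\log s)^{O(1)}}},\qquad s^{O(1)}2^{2^{(\log\log s)^{O(1)}}},\qquad s^{O(1)}2^{2^{(\log\log\log s)^{O(1)}}}.$$
The last of these is $s^{O(1)}$, because every fixed power of $\log\log\log s$ is eventually smaller than $\log\log s$. We thus have a Boolean $\eta$-scheme of polynomial cost, with some radius $\rho$.

Choose a constant $t$ with $(1-\rho)^t\le\eta/2$. The final test lists the conjunctions of all ordered $t$-tuples of constraints of this scheme. Delete the variables that occur in no constraint. Property (i) follows from completeness, since the outputs reveal each bit $u_i$.

For (ii), let $z$ be any assignment. If its rejection probability in the scheme is at most $\rho$, the claim follows from sharpness and Eq. (4). Otherwise the final test accepts $z$ with probability at most $\eta/2$. In that case, every $u\in W$ satisfies
$$\mu(z,E(u))\le\eta/2\le\eta\,r(z). \qquad\square$$
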